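# Optimally combined incentives on scale-free expanders: when pulses beat the constant protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution can promote cooperation in the prisoner's dilemma by rewarding cooperators and fining defectors at the same time. On regular networks, the pair approximation predicts that the cheapest total incentive is the constant $2c$, where $c$ is the cost of cooperating. We determine the limiting minimal cost for the stochastic imitation process itself, over all feedback policies that treat agents uniformly and succeed on the time scale of selection. The result holds under weak selection on large expanders, whose minimum degree tends to infinity, however slowly, and whose nontrivial random-walk eigenvalues tend to zero. For power-law degrees, the answer changes at the exponent $\gamma=3$. If $\gamma\ge3$, the constant $2c$ is optimal, and a fixed mix of reward and fine saves at most a factor of two over the better pure scheme. If $2<\gamma<3$, the minimal cost decays exponentially as the benefit-to-cost ratio grows. We find the exact exponent and show that brief periodic fines attain it, whereas the costs of slowly varying protocols and of pure reward stay bounded below. When cooperators are initially rare, the advantage of a fixed interior mix over both pure schemes is unbounded in the same limit.

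## I. Introduction

Cooperation benefits a population but is costly to the individual, so it often needs the support of rewards and fines. These are costly too. How much should an institution spend, and when is it cheaper to use both tools than either one?

For well-mixed populations, Chen *et al.* [1] showed the value of rewarding first and punishing later, and Duong and Han [2] analyzed the cost of constant incentives in finite populations. Wang *et al.* derived optimal pure protocols for well-mixed populations [3] and regular networks [4]. Our starting point is the work of Wang, Cao and Chen [5], who split a total incentive $u$ into a reward $pu$ and a fine $(1-p)u$. In their replicator and pair-approximation equations, the dynamics depend on neither $p$ nor the benefit $b$, and the optimal protocol is $u\equiv2c$. Their simulations suggest that the resulting comparison of mixes persists on scale-free networks. Payoff-observation errors were added in [6].

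On heterogeneous networks, incentives have mostly been compared by simulation [7], [8]. Aurachman and Punzo [9] obtained node-wise Hamilton–Jacobi–Bellman controls on general networks, for a deterministic model with continuous strategies. Without control, hubs are known to matter when payoffs are accumulated [10], and a common shift of the payoffs changes their influence [11], [12]. Heuristic separations of time scales on such networks appear in [13], [14], and rigorous replicator limits for spatial games in [15], [16]. To our knowledge, the minimal cost has not been determined for the stochastic process on scale-free networks.

We determine it under weak selection on expanders of growing minimum degree (Assumptions 1 and 2). Within this setting, we prove the following.

- The cooperation level obeys a limiting equation with a replicator term and a nonlinear hub term (Theorem 1).
- The minimal cost over all feedback policies is given by a variational formula, and open-loop protocols approach it (Theorem 2).
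- For $\gamma\ge3$, the protocol of [5] is optimal and its cost formula holds (Theorem 3).
- For $2<\gamma<3$ and $b\to\infty$, pulses achieve the minimal normalized cost $e^{-(\kappa+o(1))b/c}$, with $\kappa$ explicit. Slow protocols and pure reward cost at least a constant (Theorems 4 and 5).
- For $2<\gamma<3$, large $b$ and rare initial cooperators, each fixed interior mix beats both pure schemes by a factor of order at least $b/(\ln b)^{\gamma-2}$ (Theorem 6).

Pulses work because a cooperating hub earns so much that it rarely imitates anyone. A short fine converts the large hubs, which then spread cooperation for an exponentially long time at no cost. Intermittent enforcement is an old idea in criminology [17], and pulsed curing saves a constant factor in network epidemics [18]. Our use of a periodic fast problem follows the averaging method of singularly perturbed control [19].

Section II states the problem and Section III solves it. Section IV compares the schemes on scale-free networks, Section V gives examples of such networks, and Section VI concludes. The probabilistic proofs are in the Appendix.

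## II. Problem formulation

### A. Prisoner's dilemma game with the combined incentive

Consider a connected simple graph on $n$ agents with degrees $d_i$, minimum degree $k$ and mean degree $\bar d$. Put $\pi_i=d_i/(n\bar d)$. Let $Q$ be the random-walk matrix, so that $Q_{ij}=1/d_i$ for neighbors $i,j$. Let $\lambda$ be the largest modulus of its eigenvalues other than $1$.

Write $\xi_i=1$ if agent $i$ cooperates and $\xi_i=0$ otherwise. The fraction of its neighbors who cooperate is $\eta_i=(Q\xi)_i$. A cooperator pays $c>0$ per neighbor to give that neighbor $b>c$. The incentive $w=(R,P)$ consists of a reward $R\ge0$ and a fine $P\ge0$ per interaction, and $u=R+P$ is its total. The accumulated payoff is
$$\Pi_i=d_i\,[\,b\eta_i+(R-c)\xi_i-P(1-\xi_i)\,].$$

Agent $i$ revises at rate $r_i=(d_i/\bar d)^\iota$ per Monte Carlo sweep, where $\iota\in\{0,1\}$ is fixed. It picks a uniform neighbor $j$ and copies it with probability $f(\omega(\Pi_j-\Pi_i))$. Here $f(z)=1/(1+e^{-z})$, and $\omega>0$ is the strength of selection. Thus $\iota=1$ means that a uniform link is chosen, and $\iota=0$ that a uniform agent is chosen.

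Put $q_i=\pi_i/r_i$ and
$$X=\sum_i q_i\xi_i,\qquad Y=\sum_i\pi_i\xi_i .$$
We call $X$ the cooperation level. It is the fraction of cooperators if $\iota=1$, and the fraction $Y$ of cooperative acts if $\iota=0$.

### B. Networks and weak selection

We take a sequence of networks and selection strengths with $n\to\infty$, keeping $b$ and $c$ fixed. Define
$$s_i=\omega d_i,\quad \sigma_i=\min(1,s_i),\quad \varepsilon=\sum_i\pi_i\sigma_i,\quad m_i=\pi_i\sigma_i/\varepsilon .$$

**Assumption 1.** $k\to\infty$, $\lambda\to0$, and $\bar d\le Kk$ for a constant $K$.

**Assumption 2.** $\varepsilon\to0$, $\pi_{\max}:=\max_i\pi_i=o(\varepsilon)$, and $\sum_i m_i\delta_{s_i}$ converges weakly to a probability measure $\mu$ on $[0,\infty)$.

The number $\varepsilon$ is the effective strength of selection. Assumption 2 makes selection weak on a typical link but allows it to be strong at hubs. We write
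$$\mu(ds)=a\,\delta_0(ds)+\min(1,s)\,\nu(ds),$$
where $\nu$ is a measure on $(0,\infty)$. Assumption 1 gives $q_i\le K\pi_i$.

From now on, one time unit is $1/\varepsilon$ sweeps. Agent $i$ then revises at rate $r_i/\varepsilon=s_i^\iota/\varrho$, where $\varrho=\varepsilon(\omega\bar d)^\iota$ is the revision time scale of hubs. Since $\min(1,\omega k)\le\varepsilon$, both $\omega k$ and $\varrho$ tend to zero.

### C. Evolutionary dynamics driven by the combined incentive

A *pattern* is a bounded, measurable, periodic incentive $w(\cdot)$, and $\langle\cdot\rangle$ denotes the average over a period. To *apply* a pattern is to use $w(t/\varrho)$ at time $t$. For $s>0$ define
$$A=xf(-s(bx-P)),\qquad B=(1-x)f(-s(bx-c+R)),$$
$$\Psi(s,x,w,h)=A(1-h)-Bh .$$
For $x\in(0,1)$ and a pattern $w$, let $h_s\in[0,1]$ be the unique periodic solution of the linear equation
$$\dot h=s^\iota\,\Psi(s,x,w,h).\tag{1}$$
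It represents the fraction of cooperators among hubs of degree $s/\omega$. The limiting drift will be
$$F(x,w)=\frac a2\,x(1-x)(\langle u\rangle-c)+\int_0^\infty(\langle h_s\rangle-x)\,\nu(ds).\tag{2}$$

### D. Optimal control problem

The incentive takes values in a cone $U$. This is either $U_p=\{(pu,(1-p)u):u\ge0\}$ for a fixed mix $p\in[0,1]$, or $U_*=[0,\infty)^2$ for a free mix. We use the subscripts $p$ and $*$ accordingly. A *policy* is a bounded predictable process $w(t)\in U$. It may depend on the entire history of all agents, and its bound may grow arbitrarily with $n$.

Fix $0<x_0<1-\delta<1$. The initial states are arbitrary, subject to $X(0)\to x_0$ in probability. Let $\tau$ be the first time at which $X\ge1-\delta$. As in [5], the cost per sweep is half the square of the total incentive handed out. The cumulative cost is therefore $(n\bar d)^2\varepsilon^{-1}\mathcal C$, where
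$$\mathcal C=\int_0^\tau G(Y,w)\,dt,\qquad G(x,w)=\tfrac12[Rx+P(1-x)]^2 .$$

A sequence of policies is *admissible* if $\mathbb P(\tau\le T)\to1$ for some finite $T$, which the institution is free to choose. The minimal normalized cost is
$$J_U=\inf_{\text{admissible}}\ \liminf_{n\to\infty}\mathbb E\,\mathcal C .$$

For $L>0$, call the intervals $I_j=[jL\varrho,(j+1)L\varrho)$ *windows*. A sequence of policies is *slow* if, for all $L$ and $T$, the $L^1[0,T]$ distance between $w$ and its window averages tends to zero in probability. This includes every fixed bounded schedule and every fixed continuous feedback $w(t,X)$. Let $J_U^{\rm slow}$ be the infimum over slow admissible sequences.

## III. Optimally combined incentive protocol

### A. Condition for the prevalence of cooperation

**Lemma 1.** Let $\mathcal X\subset(0,1)$ be a compact interval and let $x,x'\in\mathcal X$.

1. We have $|\langle h_s\rangle-x|\le\min(1,s)(1+b+c+\langle u\rangle)$. Hence $|F|\le1+b+c+\langle u\rangle$.
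2. For each $\beta>0$ there is $C_\beta$ such that all patterns $w,w'$ with a common period satisfy
$$|F(x,w)-F(x',w')|\le(\beta+C_\beta|x-x'|)(1+\langle u\rangle+\langle u'\rangle)+C_\beta\langle|w-w'|\rangle .\tag{3}$$
3. If $w$ is constant, then $F(x,w)$ has the sign of $u-c$, and
$$h_s-x=\frac{x(1-x)\,(e^{s(R-c)}-e^{-sP})}{e^{-sbx}+xe^{s(R-c)}+(1-x)e^{-sP}}.\tag{4}$$

*Proof:* See Appendix A. ∎

**Theorem 1.** Under Assumptions 1 and 2, apply a pattern $w$. Let $x(t)\in(0,1)$ solve $\dot x=F(x,w)$ on $[0,T]$ with $x(0)=x_0$. Suppose that $w$ is constant, or that $F(x(t),w)\neq0$ on $[0,T]$. Then $\sup_{t\le T}|X(t)-x(t)|\to0$ in probability.

*Proof:* See Appendix D. ∎

A constant incentive therefore promotes cooperation exactly when $u>c$, as in [5]. If $\nu\ne0$, however, (4) shows that the speed depends on $b$ and on the mix.

### B. Protocol with minimal cost

Define the least cost per unit of progress by
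$$\psi_U(x)=\inf\Big\{\frac{\langle G(x,w)\rangle}{F(x,w)}:\ w\text{ is a pattern in }U,\ F(x,w)>0\Big\}.$$
Define $\psi_U^{\rm slow}$ in the same way, using only constant $w$.

**Lemma 2.** Both functions are positive, finite and continuous on $(0,1)$.

*Proof:* They are finite by Lemma 1(3). On a compact $\mathcal X$, the drift $F(x,0)$ is negative and bounded away from zero. By (3) with $w'=0$, there is $c_1>0$ such that $F(x,w)>0$ forces $\langle u^2\rangle\ge c_1$. Thus $1/\psi_U$ is the supremum of $F/\langle G\rangle$ over patterns with $\langle u^2\rangle\ge c_1$.

We have $\langle G\rangle\ge\frac12\min(x,1-x)^2\langle u^2\rangle$ and $|\partial_x\langle G\rangle|\le\langle u^2\rangle$. With Lemma 1, this makes the family of ratios uniformly bounded and equicontinuous on $\mathcal X$. The same argument applies to constant $w$. ∎

**Theorem 2.** Under Assumptions 1 and 2,
$$J_U=\int_{x_0}^{1-\delta}\psi_U(x)\,dx,\qquad J_U^{\rm slow}=\int_{x_0}^{1-\delta}\psi_U^{\rm slow}(x)\,dx .$$
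For every $\beta>0$, some admissible protocol that applies finitely many patterns on predetermined time intervals has $\limsup\mathbb E\,\mathcal C\le J_U+\beta$.

*Proof:* See Appendix D. ∎

## IV. Comparison among incentives on scale-free networks

Assumptions 1 and 2 remain in force. Let $\Phi(y)=\sum_{d_i>yk}\pi_i$, let $\gamma>2$, and put $\alpha=\gamma-2$. We call the sequence *scale-free with exponent $\gamma$* if there are constants $C_0,C_1>0$ such that

- $\Phi(y)\le C_1y^{-\alpha}$ for all $y>0$ and all $n$;
- $y^\alpha\Phi(y)\to C_0$ along $y=s/(\omega k)$, for each fixed $s>0$.

**Lemma 3.** If $\gamma\ge3$, then $a=1$ and $\nu=0$. If $2<\gamma<3$, then
$$a=0,\qquad \nu(ds)=\alpha(1-\alpha)s^{-1-\alpha}ds,\qquad \varepsilon\sim\frac{C_0(\omega k)^\alpha}{1-\alpha}.$$

*Proof:* We have $\varepsilon=\int_0^1\Phi(s/(\omega k))\,ds$. If $\alpha\ge1$, Fatou's lemma gives $\varepsilon/(\omega k)^\alpha\to\infty$. Then $\Phi(s/(\omega k))/\varepsilon\to0$ for every $s>0$, so $\mu=\delta_0$.

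If $\alpha<1$, dominated convergence gives the asymptotics of $\varepsilon$. Hence $\Phi(s/(\omega k))/\varepsilon\to(1-\alpha)s^{-\alpha}$, which identifies $\nu$. Since $\int\min(1,s)\,d\nu=1$, we get $a=0$. ∎

### A. $\gamma\ge3$

**Theorem 3.** Suppose that $\nu=0$, as holds for regular networks and for $\gamma\ge3$. For every $p$, the constant protocol $u=2c$, switched off at a sufficiently late fixed time, attains
$$J_p=4c\Big[(2p-1)^2(x_0-1+\delta)+p^2\ln\frac{1-x_0}{\delta}+(1-p)^2\ln\frac{1-\delta}{x_0}\Big].$$
Moreover, $J_p\ge\frac12\min(J_0,J_1)$.

*Proof:* Here $F=\frac12x(1-x)(\langle u\rangle-c)$. Also $\langle u^2\rangle\ge4c(\langle u\rangle-c)$, with equality for $u\equiv2c$. Thus
$$\psi_p(x)=\frac{4c\,[px+(1-p)(1-x)]^2}{x(1-x)} .$$
Theorem 2 gives the formula, and (20) in Appendix D gives attainment. Dropping the cross term of the square yields $J_p\ge p^2J_1+(1-p)^2J_0\ge\frac12\min(J_0,J_1)$. ∎

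Up to a constant factor, this is the cost function of [5]. Their comparison of mixes therefore holds on these networks, even against all feedback policies.

### B. $2<\gamma<3$

In this subsection $0<\alpha<1$. Limits in $b$ are taken after the network limit that defines $J_U$. We repeatedly use
$$\int\min(1,sv)\,\nu(ds)=v^\alpha\qquad(v\ge0).$$

Let $A^0,B^0,h_s^0$ correspond to $w=0$. By (4),
$$h_s^0-x=-\frac{x(1-x)(1-e^{-cs})}{e^{-sbx}+1-x(1-e^{-cs})},\qquad F(x,0)\le-\tfrac14x(1-x)c^\alpha .\tag{5}$$
Averaging (1) over a period gives
$$(A^0+B^0)(\langle h_s\rangle-h_s^0)=\langle(A-A^0)(1-h_s)+(B^0-B)h_s\rangle .$$
Since $\ln f$ is increasing and 1-Lipschitz, $A^0\le A\le e^{sP}A^0$ and $e^{-sR}B^0\le B\le B^0$. Every pattern therefore satisfies
$$0\le\langle h_s\rangle-h_s^0\le\frac{\langle A-A^0\rangle}{A^0+B^0}+\langle\min(1,sR)\rangle .\tag{6}$$

#### 1) Slow protocols and pure reward

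**Theorem 4.** Let $2<\gamma<3$.

1. For every $b>c$ and every $U$,
$$\psi_U^{\rm slow}(x)\ge\tfrac12\min(x,1-x)^2c^{2-\alpha},\qquad \psi_1(x)\ge\frac{x^2}2\Big(\frac{x(1-x)}4\Big)^{2/\alpha-1}c^{2-\alpha}.$$
2. If $x\ge(1-p)c/b$, every best constant level in $U_p$ at $x$ is at most $2c/(4-\gamma)<2c$. Hence, if $1-\delta>(1-p)c/b$, the protocol $u\equiv2c$ is not optimal even among slow protocols.

*Proof:* (1) A constant with $F>0$ has $u>c$, and (4) gives $h_s-x\le1-e^{-s(u-c)}$. So $F\le u^\alpha$, and the first bound follows.

For a pure reward pattern, put $v=\langle R^\alpha\rangle$. By (5) and (6), $F\le v-\frac14x(1-x)c^\alpha$. Jensen's inequality gives $\langle G\rangle\ge\frac12x^2v^{2/\alpha}$, and the second bound follows.

(2) Put $\Delta=u-c>0$ and $v=bx-(1-p)c\ge0$. Substituting $t=s\Delta$ in (2) and (4) gives
$$F=\Delta^\alpha x(1-x)\int\frac{e^{pt}-e^{-(1-p)t}}{e^{-vt/\Delta}+xe^{pt}+(1-x)e^{-(1-p)t}}\,\nu(dt).$$
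The integral is nonincreasing in $\Delta$. The function $u^2/(u-c)^\alpha$ is strictly increasing for $u\ge2c/(2-\alpha)$, so $G/F$ is too. The last claim follows from Theorem 2 and (20). ∎

#### 2) Pulsed protocols

For $0<x\le1$ define
$$\chi_x(t)=\frac{x(1-e^{-t/x})}{1-x(1-e^{-t/x})},\qquad \Gamma_x(\kappa)=\kappa^{-\alpha}-\alpha\int_0^\kappa\chi_x(t)\,t^{-1-\alpha}dt .$$
The function $\Gamma_x$ decreases strictly from $+\infty$ to negative values. Let $\kappa(x)$ be its zero. Since $\chi_x$ is continuous and increasing in $x$, the function $\kappa(x)$ is continuous and decreasing, and $\kappa(x)\ge\kappa(1)>0$. For example, $\kappa(1)\approx0.854$ when $\gamma=5/2$.

**Theorem 5.** Let $2<\gamma<3$, and let $U=U_*$ or $U=U_p$ with $p<1$. For fixed $c,x_0,\delta$,
$$\lim_{b\to\infty}\frac cb\ln J_U=-\kappa(1-\delta).$$
Periodic on–off pulses attain this exponent. In contrast, $J_U^{\rm slow}$ and $J_1$ are bounded below independently of $b$.

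*Proof:* The last sentence follows from Theorem 4. Let $b\to\infty$, and let $x=x_b$ converge to some $\bar x\in(0,1)$. We show that $(c/b)\ln\psi_U(x)\to-\kappa(\bar x)$. The convergence is then uniform on $[x_0,1-\delta]$. Theorem 2 gives the claim, because $\kappa$ is continuous and smallest at $1-\delta$.

By (5),
$$0\ge h_s^0-x\ge-(1-x)\chi_x(cxs),\tag{7}$$
and the gap in the second inequality tends to zero for each $s$. For $S=\kappa/(cx)$, a change of variables gives
$$\nu((S,\infty))-\int_0^S\chi_x(cxs)\,\nu(ds)=(1-\alpha)(cx)^\alpha\,\Gamma_x(\kappa).\tag{8}$$

*Lower bound.* Take $\kappa(\bar x)<\kappa_2<\kappa_1$ and $S=\kappa_2/(cx)$. Since $A\le x$ and $A\le e^{sP}A^0$,
$$\frac{A-A^0}{A^0}\le\min(e^{sbx},e^{sP}-1)\le2sP+e^{sbx}s^2P^2 .$$
Consider any pattern with $\langle u^2\rangle\le e^{-\kappa_1b/c}$. For $s\le S$, (6) gives
$$\langle h_s\rangle-h_s^0\le2s\langle u\rangle+s^2e^{-(\kappa_1-\kappa_2)b/c},$$
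whose $\nu$-integral over $(0,S]$ tends to zero. For $s>S$, use $\langle h_s\rangle\le1$. By (7), (8) and dominated convergence, uniformly over these patterns,
$$\limsup F\le(1-\bar x)(1-\alpha)(c\bar x)^\alpha\Gamma_{\bar x}(\kappa_2)<0 .$$
So for large $b$, positive drift requires $\langle u^2\rangle>e^{-\kappa_1b/c}$. Lemma 1(1) then yields $\psi_U(x)\ge e^{-\kappa_1b/c}/(Cb)$, with $C$ independent of $b$.

*Upper bound.* We may assume $U=U_p$ with $p<1$. For $\kappa_1>0$ and large $b$, take the pattern of period $\ell=e^{\kappa_1b/c}$ that has $P=b$ and $R=pb/(1-p)$ for $b^2$ time units and is zero otherwise. Then $\langle G\rangle\le Cb^4/\ell$.

During a pulse $A\ge x/2$, and at all times $B\le e^{-s(bx-c)}$. Integrating the equation for $1-h_s$ over the preceding period gives, at all times,
$$1-h_s\le e^{-s^\iota xb^2/2}+s^\iota\ell\,e^{-s(bx-c)} .\tag{9}$$
Choose $\kappa_1<\kappa_2<\kappa(\bar x)$. By (9), $\langle h_s\rangle\to1$ for each $s>\kappa_2/(c\bar x)$. For smaller $s$, use $\langle h_s\rangle\ge h_s^0$. By (7), (8) and dominated convergence,
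$$\liminf F\ge(1-\bar x)(1-\alpha)(c\bar x)^\alpha\Gamma_{\bar x}(\kappa_2)>0 .$$
Hence $\psi_U(x)\le Cb^4e^{-\kappa_1b/c}$. Let $\kappa_1\to\kappa(\bar x)$ in both bounds. ∎

**Remark 1.** The mean incentive of these pulses is exponentially small in $b/c$. The threshold $u>c$ for constant incentives therefore does not extend to time averages.

#### 3) Advantage of the combined incentive

When $x<c/b$, a cooperating hub has a negative payoff unless it is rewarded, so fines alone cannot keep it cooperating. Rewards alone cannot hasten the conversion of a defecting hub. Each tool thus does something that the other cannot.

**Theorem 6.** Let $2<\gamma<3$, $0<\delta\le\frac12$ and $0<p<1$. There is $C=C(\gamma,c,\delta,p)$ such that, for all $b\ge C$ and $0<x_0\le c/(2b)$,
$$\min(J_0,J_1)\ge\frac1C,\qquad J_p\le\frac{C(\ln b)^\alpha}{b},\qquad J_*\le\frac{C(\ln b)^\alpha}{b^3}.$$

*Proof:* *Pure schemes.* For $J_1$, integrate the bound of Theorem 4(1) over $[\frac14,\frac12]$.

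For $J_0$, let $x\le c/b\le\frac12$ and $v=\langle P^\alpha\rangle$. Then $B^0\ge\frac14$ and $A-A^0\le x\min(1,sP)$. By (5) and (6), $F\le x(4v-c^\alpha/8)$. Also $\langle G\rangle\ge v^{2/\alpha}/8$. Hence $\psi_0(x)\ge1/(Cx)$, which we integrate over $[c/(2b),c/b]$.

*Combined schemes for $x\le2c/b\le\frac12$.* Use a constant incentive with $R=2c$. Since $h_s=A/(A+B)$ increases with $P$, (4) gives
$$h_s-x\ge\frac{x(1-x)(e^{cs}-1)}{2+x(e^{cs}-1)} .$$
This is positive for all $s$, and at least $\frac16$ for $s\ge c^{-1}\ln(1+1/x)$. Thus $F\ge C^{-1}[\ln(1+1/x)]^{-\alpha}$. In $U_p$ we have $G\le C$. In $U_*$ we take $P=0$ and get $G=2c^2x^2$. Integrating $G/F$ over $(0,2c/b)$ gives the two stated orders.

*Combined schemes for $2c/b\le x\le1-\delta$.* Use the pulses of Theorem 5 with $\kappa_1=\kappa(1)/8$, and put $S=\kappa(1)/(2cx)$. Then $1/C\le S\le Cb$, $bx-c\ge bx/2$ and $Sbx/2=\kappa(1)b/(4c)$. For large $b$, the function $s^\iota e^{-sbx/2}$ decreases on $[S,\infty)$. So (9) gives
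$$1-h_s\le e^{-b/C}+Cb\,e^{-\kappa_1b/c}\qquad(s\ge S).$$
By (6)–(8) and $\Gamma_x\ge\Gamma_1$, uniformly in $x$,
$$F\ge(1-\alpha)(cx)^\alpha\big[\delta\,\Gamma_1(\kappa(1)/2)-o(1)\big]\ge b^{-\alpha}/C .$$
This range therefore contributes at most $Cb^5e^{-\kappa_1b/c}$, which is negligible. ∎

## V. Examples of networks

For every $\gamma>2$, the following networks are scale-free and satisfy Assumptions 1 and 2 with probability tending to one. In both cases, the convergence to $\mu$ follows from the proof of Lemma 3.

### A. Chung–Lu networks

Take weights $e_i=k_0(n/(i+i_0))^{1/(\gamma-1)}$ with $0\le i_0=o(n)$. Join $i$ and $j$ independently with probability $e_ie_j/\sum_le_l$. Suppose that
$$k_0/\ln n\to\infty,\qquad e_1^2\le nk_0,\qquad \omega k_0\to0,\qquad \omega e_1\to\infty .$$
Chernoff's bound gives $d_i\sim e_i$ uniformly, and hence the conditions on $\Phi$ and $\bar d$. Chung and Radcliffe [20] prove that $\lambda\to0$ in this model when the minimum expected degree is much larger than $\ln n$. Finally, $\varepsilon\ge\omega k$ gives $\pi_{\max}/\varepsilon=O(1/(k_0\omega e_1))\to0$.

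### B. Sparse configuration networks

Fix $k\ge3$ and $\omega$. Give degree $kj$ to a fraction of the agents proportional to $j^{-\gamma}$, for $1\le j\le\omega^{-2}$. This configuration model is obtained from the $k$-regular one by merging vertices. Merging cannot increase $\lambda$, because it restricts the Rayleigh quotient to a subspace.

Friedman's theorem states that the $k$-regular configuration model has $\lambda\le2\sqrt{k-1}/k+o(1)$ with probability tending to one [21], [22]. The degrees are bounded, so this survives conditioning on simplicity. Any sequence with $k\to\infty$ and $\omega k\to0$ is therefore covered, provided $n$ grows fast enough. In particular, $k$ may grow arbitrarily slowly compared with $n$ and $1/\omega$.

## VI. Discussion and Conclusion

We have determined the limiting minimal cost of uniform incentives on expanders of growing minimum degree under weak selection. For power-law degrees, the theory of [5] holds when $\gamma\ge3$ and fails when $2<\gamma<3$. In the latter range, hubs drive the population, and reward and fine are no longer interchangeable. For a large benefit-to-cost ratio, the timing of the incentive then changes its cost by an exponential factor.

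The results do not cover a fixed small minimum degree, such as that of the networks simulated in [5]. There a hub appreciably changes its own neighborhood, and (1) would need a memory term. We have also not treated incentives targeted at individual agents, or horizons much longer than $1/\varepsilon$ sweeps.

## Appendix

### A. Proof of Lemma 1

Since $\tanh(z/2)=1-2f(-z)$,
$$h-x+2\Psi=h(1-x)\tanh\frac{s(bx-c+R)}2-(1-h)x\tanh\frac{s(bx-P)}2 .\tag{10}$$
Along $h_s$ we have $\langle\Psi\rangle=0$, so averaging (10) proves part 1. Part 3 follows from $h_s=A/(A+B)$.

Fix $0<s_0<S$, and let $C'$ denote constants that may depend on $s_0$ and $S$. For $s\in[s_0,S]$ and $x,h\in[0,1]$, both $\Psi$ and $s^\iota\Psi$ are $C'$-Lipschitz in $(x,w)$ and $C'(1+u)$-Lipschitz in $s$. For $x\in\mathcal X$, whatever the incentive,
$$s^\iota(A+B)\ge s^\iota xf(-Sb)\ge1/C' .$$
Hence any solution of $\dot H=s^\iota\Psi(s,x,w,H)+e$ satisfies
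$$\int_0^L|H-h_s|\le C'\Big(|H(0)-h_s(0)|+\int_0^L|e|\Big).\tag{11}$$
If $H$ has the same period as $w$, letting $L\to\infty$ gives $\langle|H-h_s|\rangle\le C'\langle|e|\rangle$.

On $[s_0,S]$, changing $(x,w)$ to $(x',w')$ therefore changes $\langle h_s\rangle$ by at most $C'(|x-x'|+\langle|w-w'|\rangle)$. Likewise, $\langle h_s\rangle$ is $C'(1+\langle u\rangle)$-Lipschitz in $s$ there. Choose $s_0$ and $S$ so that $\mu((0,s_0)\cup(S,\infty))$ is small, and use part 1 on that set. This proves (3). ∎

### B. Neighborhoods reflect the population

Fix any sequence of policies and initial states, numbers $T$ and $\Lambda$, and a compact interval $\mathcal X\subset(0,1)$. Call a possibly random interval $I=[t_0,t_1)\subset[0,T]$ *regular* if $X\in\mathcal X$ on $I$ and $\int_Iu^2\le\Lambda$. Its endpoints need not be stopping times.

The symbol $o_P(1)$ denotes a bound that tends to zero in probability and holds for all regular intervals simultaneously. Constants $C$ depend only on $b,c,K,T,\Lambda,\mathcal X$.

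Put $z_i=\omega\Pi_i/2$. Then $|z_i|\le Cs_i(1+u)$, and so $\min(1,|z_i|)\le C\sigma_i(1+u)$. The process satisfies
$$d\xi_i=\frac{r_i}{\varepsilon}\sum_jQ_{ij}(\xi_j-\xi_i)f(2z_j-2z_i)\,dt+dM_i=\frac{r_i}{2\varepsilon}(\eta_i-\xi_i+\phi_i)\,dt+dM_i,\tag{12}$$
where $\phi_i=\sum_jQ_{ij}(\xi_j-\xi_i)\tanh(z_j-z_i)$. The martingales $M_i$ have no common jumps, so they are orthogonal. The predictable quadratic variation of $M_i$ grows at rate at most $r_i/\varepsilon$.

**Lemma 4.** For fixed $s_0\le1$ and all regular $I$,
$$\int_I\Big[\sum_im_i(\eta_i-X)^2+(Y-X)^2\Big]dt=o_P(1),$$
$$\int_I\Big[\sum_{s_i\le s_0}m_i(\xi_i-X)\Big]^2dt\le Cs_0+o_P(1).$$

*Proof:* Write $(\cdot,\cdot)_q$ and $(\cdot,\cdot)_\pi$ for the weighted inner products, and $v^\circ=v-(q\cdot v)\mathbf 1$. The operator $\mathcal L=\operatorname{diag}(r)(\mathrm{Id}-Q)/(2\varepsilon)$ is self-adjoint for $(\cdot,\cdot)_q$ and annihilates constants. Decompose $\xi^\circ=y+\zeta$, where
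$$\zeta(t)=\int_0^te^{-(t-t')\mathcal L}\,dM^\circ(t'),\qquad \dot y=-\mathcal Ly+\frac{(r\phi)^\circ}{2\varepsilon},\qquad y(0)=\xi^\circ(0).$$

*The forced part.* If $q\cdot v=0$, then $(\pi\cdot v)^2\le\sum_iq_i(v_i-\pi\cdot v)^2\le K\operatorname{Var}_\pi v$. For $\lambda\le\frac12$, it follows that $\|v\|_\pi^2\le2(1+K)(v,(\mathrm{Id}-Q)v)_\pi$. Therefore
$$\varepsilon\frac d{dt}\|y\|_q^2=-(y,(\mathrm{Id}-Q)y)_\pi+(y,\phi)_\pi\le-\frac{\|y\|_\pi^2}{C}+C\|\phi\|_\pi^2 .\tag{13}$$
Moreover,
$$\|\phi\|_\pi^2\le\sum_{i,j}\pi_iQ_{ij}|\tanh(z_j-z_i)|\le\min\{1,\,C\varepsilon(1+u)\}.$$
Since $\|y\|_q^2\le K\|y\|_\pi^2$, the first bound on $\phi$ and (13) give $\|y\|_q\le C$ at all times. Integrating (13) over $I$ with the second bound then gives
$$\int_I\|y\|_\pi^2\,dt\le C\varepsilon .\tag{14}$$
We have $\sum m_i=1$ and $m_i\le\pi_i/\varepsilon$. Separating the $\pi$-mean of $Qy$ in the first inequality below, we obtain
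$$\sum_im_i(Qy)_i^2\le2\Big(1+\frac{\lambda^2}\varepsilon\Big)\|y\|_\pi^2,\quad (\pi\cdot y)^2\le\|y\|_\pi^2,\quad \Big[\sum_{s_i\le s_0}m_iy_i\Big]^2\le\frac{s_0}\varepsilon\|y\|_\pi^2 .$$
By (14), their integrals are at most $C(\varepsilon+\lambda^2)$, $C\varepsilon$ and $Cs_0$.

*The noise.* Inequality (13) with $\phi=0$ gives $\int_0^\infty\|e^{-t\mathcal L}v^\circ\|_\pi^2dt\le C\varepsilon\|v\|_q^2$. For a deterministic vector $g$, apply this with $v_j=g_j/q_j$. The martingale isometry and $q_j^2r_j=q_j\pi_j$ yield
$$\mathbb E(g\cdot\zeta(t))^2\le C\,(\max_jq_j)\sum_jg_j^2/q_j .\tag{15}$$
If $0\le g_j\le\pi_j/\varepsilon$ and $\sum g_j\le1$, the right side is at most $C\pi_{\max}/\varepsilon\to0$ for either value of $\iota$. This covers $g=\pi$ and $g_j=m_j1_{\{s_j\le s_0\}}$.

It remains to bound $\sum_im_i\mathbb E(Q\zeta)_i^2$. If $\iota=1$, then (15) gives $\mathbb E(Q\zeta)_i^2\le C/d_i\le C/k$.

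If $\iota=0$, put $N(t)=Qe^{-t\mathcal L}(\mathrm{Id}-\mathbf 1\pi^{\mathsf T})$. The matrix $Z_{ij}=(\pi_i/\pi_j)^{1/2}N_{ij}$ is symmetric with norm at most $\lambda e^{-t/(4\varepsilon)}$. Both $\sigma_i$ and $\pi_i$ increase with the degree, so $\sigma_i\pi_j\le\sigma_i\pi_i+\sigma_j\pi_j$. Consequently,
$$\sum_im_i\mathbb E(Q\zeta)_i^2\le\frac1{\varepsilon^2}\int_0^\infty\sum_{i,j}\sigma_i\pi_jZ_{ij}^2\,dt\le\frac{2\lambda^2}{\varepsilon}\int_0^\infty e^{-t/(2\varepsilon)}dt=4\lambda^2 .$$

All the noise terms thus have integrals over $[0,T]$ that vanish in expectation. Since $\eta-X\mathbf 1=Q\xi^\circ$ and $Y-X=\pi\cdot\xi^\circ$, the lemma follows. ∎

### C. Averaging under an arbitrary policy

Let $X_j$ be the value of $X$ at the start of window $I_j$. Let $w_j$ be the pattern of period $L$ obtained by rescaling the realized incentive on $I_j$ and repeating it.

**Lemma 5.** For each $\beta>0$ there is $L_0$ such that, for every fixed $L\ge L_0$ and all regular $I=[t_0,t_1)$,
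$$\Big|X(t_1)-X(t_0)-L\varrho\sum_{I_j\subset I}F(X_j,w_j)\Big|\le\beta+o_P(1).$$

*Proof:* *Step 1: the drift of $X$.* By (12), $dX=\Theta\,dt+dM_X$, where $\Theta=(2\varepsilon)^{-1}\sum_i\pi_i\phi_i$ and $|\Theta|\le C(1+u)$. The predictable quadratic variation of $M_X$ on $[0,T]$ is at most $T\pi_{\max}/\varepsilon$. Doob's inequality gives $\sup_{t\le T}|M_X|=o_P(1)$.

By Cauchy–Schwarz, $X$ oscillates by $o_P(1)$ on all subintervals of $I$ of length at most $L\varrho$. We may therefore assume that $I$ is a union of windows.

The function $\tanh(z-z')-\tanh z+\tanh z'$ vanishes on both axes and is bounded by $3$. Its first derivatives and its mixed derivative are bounded by $1$. Its modulus is thus at most $3\min(1,|z|)\min(1,|z'|)$. The definition of $\lambda$ gives
$$\sum_im_i(Q\sigma)_i=\varepsilon^{-1}(\sigma,Q\sigma)_\pi\le\varepsilon+\lambda .\tag{16}$$
Using $\pi_iQ_{ij}=\pi_jQ_{ji}$, we conclude that
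$$\Theta=\sum_i\frac{\pi_i}\varepsilon(\xi_i-\eta_i)\tanh z_i+O\big((\varepsilon+\lambda)(1+u)^2\big).\tag{17}$$

*Step 2: small and very large degrees.* Fix $\beta_1\in(0,1)$. Choose $0<s_0\le\beta_1^2$ and $S\ge1$, neither an atom of $\mu$, with $\mu((0,s_0]\cup(S,\infty))\le\beta_1$. The agents with $s_i>S$ contribute at most $C\beta_1+o(1)$ in modulus to the integral of (17).

For $s_i\le s_0$, use $|\tanh z-z|\le z^2$. The $i$th term of (17) equals
$$\frac{m_i}2\big[\xi_i(1-\eta_i)(b\eta_i-c+R)-(1-\xi_i)\eta_i(b\eta_i-P)\big]+O\big(m_is_0(1+u)^2\big).$$
Replace $\eta_i$ by $X$, using the first part of Lemma 4 and Cauchy–Schwarz. The bracket is then affine in $\xi_i$, with coefficients of size $O(1+u)$ that do not depend on $i$. The second part of Lemma 4 lets us replace $\xi_i$ by $X$. These agents therefore contribute $\frac a2X(1-X)(u-c)$, with integrated error at most $C\beta_1+o_P(1)$.

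*Step 3: hubs.* Split $(s_0,S]$ into finitely many bins of length at most $\beta_2$, whose endpoints are not atoms of $\mu$. Let $\nu_l$ be the $\nu$-mass of bin $l$, and let $\hat s_l$ be a point in it. Bins with $\nu_l=0$ contribute $o(1)$ and are discarded. Constants $C'$ may depend on $s_0$ and $S$, but not on the bins or on $L$.

Let $H_l$ be the $\pi$-weighted mean of $\xi_i$ over the agents in bin $l$. Their total $\pi$-mass is $(\nu_l+o(1))\varepsilon$. For fixed bins, the weights in $H_l$ are therefore $O(m_i)$.

By (10), $(\xi_i-\eta_i)\tanh z_i=\xi_i-\eta_i+2\Psi(s_i,\eta_i,w,\xi_i)$. Replace $\eta_i$ by $X$ and $s_i$ by $\hat s_l$. Since $\Psi$ is affine in its last argument, the hubs contribute to (17) the amount
$$\sum_l\nu_l\,[H_l-X+2\Psi(\hat s_l,X,w,H_l)],$$
with integrated error at most $C'\beta_2+o_P(1)$.

In (12) we have $|f(2z_j-2z_i)-f(-2z_i)|\le C\sigma_j(1+u)$. The drift of $\xi_i$ is therefore
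$$\varrho^{-1}s_i^\iota\big[\Psi(s_i,\eta_i,w,\xi_i)+O((1+u)(Q\sigma)_i)\big].$$
Averaging over a bin, and using (16) and Lemma 4, gives
$$dH_l=\varrho^{-1}\big[\hat s_l^{\,\iota}\Psi(\hat s_l,X,w,H_l)+E_l\big]dt+d\widehat M_l,\qquad \int_I|E_l|\,dt\le C'\beta_2+o_P(1).\tag{18}$$
The predictable quadratic variation of $\widehat M_l$ grows at rate $O(\pi_{\max}/\varepsilon)/\varrho=o(1/\varrho)$.

Multiply (18) by $\varrho$ and integrate. This shows that $|\int_I\Psi(\hat s_l,X,w,H_l)\,dt|\le C'\beta_2+o_P(1)$. Since $\sum_l\nu_l\le1/s_0$, we obtain
$$X(t_1)-X(t_0)=\int_I\Big[\frac a2X(1-X)(u-c)+\sum_l\nu_l(H_l-X)\Big]dt,\tag{19}$$
up to an error of at most $C\beta_1+C'\beta_2+o_P(1)$.

*Step 4: comparison with the periodic solution.* On each window, let $W_l$ be the increment of $\widehat M_l$ since the start of that window. For fixed $L$, we have $\mathbb EW_l(t)^2=o(1)$ uniformly in $t$. Hence $\int_0^T|W_l|\,dt=o_P(1)$.

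On $I_j$, in the time variable $t/\varrho$, the function $H_l-W_l$ solves (1) with parameters $(\hat s_l,X_j,w_j)$, up to a forcing term bounded by $|E_l|+C'(|X-X_j|+|W_l|)$. Let $h_{l,j}$ be the periodic solution for these parameters. Apply (11) and sum over the at most $T/(L\varrho)$ windows:
$$\sum_{I_j\subset I}\Big|\int_{I_j}H_l\,dt-L\varrho\langle h_{l,j}\rangle\Big|\le\frac{C'}L+C'\beta_2+o_P(1).$$

Insert this in (19), and replace $X$ by $X_j$ on each window. By the Lipschitz bound in $s$ from Appendix A, the sum over bins can be replaced by the $\nu$-integral over $(s_0,S]$, at a total error of $C'\beta_2$. By Lemma 1(1), extending that integral to $(0,\infty)$ adds an error of at most $C\beta_1$.

The total error is at most $C\beta_1+C'(\beta_2+1/L)+o_P(1)$. Choose $\beta_1$, then $\beta_2$, and then $L_0$. ∎

### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1:* Let $\mathcal X$ be a small compact neighborhood of the range of $x(t)$. Apply Lemma 5 with $L$ a multiple of the period of $w$, so that $w_j=w$. Since $F(\cdot,w)$ is continuous and $\beta$ is arbitrary,
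$$X(t)=x_0+\int_0^tF(X,w)\,dt'+o_P(1)$$
uniformly until $X$ leaves $\mathcal X$. The stopped paths are thus within $o_P(1)$ of a compact family of Lipschitz paths. Every limit solves $\dot x=F(x,w)$ until it reaches the boundary of $\mathcal X$.

On $\mathcal X$, the function $F(\cdot,w)$ either has no zero or, for constant $u=c$, vanishes identically. In both cases the solution is unique. It stays in the interior of $\mathcal X$ up to time $T$, which proves the theorem. ∎

*Proof of Theorem 2:* *Upper bound.* Suppose that $F(\cdot,w)>0$ on $[x',x'']$. Starting from level $x'$, apply $w$ for the time $\int_{x'}^{x''}dx/F$. By Theorem 1, the final level tends to $x''$. By Lemma 4, periodicity and boundedness of $w$, the cost converges in mean to
$$\int_{x'}^{x''}\frac{\langle G(x,w)\rangle}{F(x,w)}\,dx .\tag{20}$$

By continuity and compactness, $[x_0,1-\delta]$ splits into finitely many intervals, each having a pattern with $F>0$ and $\langle G\rangle/F\le\psi_U+\beta/2$ on a neighborhood of it. Apply these patterns in turn, run the last one slightly longer, and then switch off. This protocol is admissible, and $\limsup\mathbb E\,\mathcal C\le\int\psi_U+\beta$. Constant patterns give the corresponding bound for slow protocols.

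*Lower bound.* Take any sequence of policies, any $T$, and $0<J<\int_{x_0}^{1-\delta}\psi_U$. It suffices to show that the event $\{\tau\le T,\ \mathcal C\le J\}$ has probability tending to zero.

Choose finitely many disjoint closed intervals $\mathcal X_l\subset(x_0,1-\delta)$ with
$$\sum_l|\mathcal X_l|\min_{\mathcal X_l}\psi_U>J .\tag{21}$$
With probability tending to one, $X(0)$ lies below all of them. The jumps of $X$ are at most $\pi_{\max}\to0$.

On our event, fix $l$. Let $t_1$ be the first time that $X$ reaches or exceeds the top of $\mathcal X_l$. Let $t_0$ be its last entrance into $\mathcal X_l$ from below before $t_1$. Then $X\in\mathcal X_l$ on $I=[t_0,t_1)$, and $X(t_1)-X(t_0)\ge|\mathcal X_l|-o(1)$. These time intervals are disjoint for different $l$ and precede $\tau$.

Since $Y\ge X/K$ and $1-Y\ge(1-X)/K$, the bound $\mathcal C\le J$ implies $\int_Iu^2\le\Lambda$ for a deterministic $\Lambda$. So $I$ is regular. Fix $\beta>0$ and take $L$ as in Lemma 5. On each window $I_j\subset I$, set
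$$\tilde w=w\,\frac{RY+P(1-Y)}{RX_j+P(1-X_j)},$$
with $\tilde w=0$ where $w=0$. Then $\tilde w\in U$, $G(X_j,\tilde w)=G(Y,w)$, and $|\tilde w-w|\le Cu|Y-X_j|$. By Lemma 4 and Cauchy–Schwarz, the integral of $|\tilde w-w|$ over these windows is $o_P(1)$.

Lemma 5, (3) and the definition of $\psi_U$ now give
$$|\mathcal X_l|\le L\varrho\sum_{I_j\subset I}F(X_j,\tilde w_j)+C\beta+o_P(1)\le\frac{\int_IG(Y,w)\,dt}{\min_{\mathcal X_l}\psi_U}+C\beta+o_P(1).$$
Multiply by $\min_{\mathcal X_l}\psi_U$ and sum over $l$. For small $\beta$, the result contradicts (21) and $\mathcal C\le J$, except on an event of vanishing probability.

For a slow sequence, replace $\tilde w_j$ further by the constant $\langle\tilde w_j\rangle\in U$. Slowness makes the $L^1$ change $o_P(1)$, and convexity of $G$ shows that the cost does not increase. The same argument then applies with $\psi_U^{\rm slow}$. ∎
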